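\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmk}{\medskip\noindent\textbf{\textit{Remark:}} }
\DeclareMathOperator{\rem}{rem}

\title{Lower bounds matching the Itoh--Abe rate for non-convex energies\\ with large dependency radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of smooth non-convex energies on a $D$-dimensional grid in which each unknown interacts with those within distance $R$.
Ringholm, Lazi\'c and Sch\"onlieb showed for $D=2$, and predicted for general $D$, that $k$ sweeps of the Itoh--Abe discrete gradient scheme reach a squared gradient norm of $\mathcal{O}(R^{D/2}LE/k)$. Here $L$ is a Lipschitz constant of each partial derivative and $E$ is the initial energy gap.
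We prove that no deterministic method which sees the energy through its differences along coordinate lines improves this bound by more than a factor depending on $D$.
The result holds when $m=(R+1)^D$ is sufficiently large, the sides of the grid exceed $R$, and $m^{2/3}\le k\le 2^{c\sqrt m}$.
Under the same conditions the optimal randomized rate is $\Theta(LE/k)$.
The hard energies satisfy a Polyak--\L{}ojasiewicz inequality and show that the factor $R^{D/2}$ in the linear rate of the scheme is also optimal among deterministic methods.
\end{abstract}

\section{Introduction}

One way to minimize an energy $V:\R^n\to\R$ without derivatives is to visit the unknowns in turn and replace $\bu$ by $\bu+\beta\be_i$, where
\begin{equation}\label{eq:step}
\beta=-\tau\,\frac{V(\bu+\beta\be_i)-V(\bu)}{\beta}.
\end{equation}
A sweep over all $i$ is one time step of the Itoh--Abe discrete gradient scheme \cite{IA} for the gradient flow of $V$. It dissipates energy for every $\tau>0$, which led to its use in variational image analysis \cite{Grimm}.

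In \cite{RLS}, Ringholm, Lazi\'c and Sch\"onlieb apply the scheme to Euler's elastica regularization and prove the estimate
\begin{equation}\label{eq:rate}
\min_{1\le j\le k}\|\nabla V(\bu^j)\|^2\le\nu\,\frac{V(\bu^0)-V^*}{k}
\end{equation}
for non-convex $V$. If every partial derivative of $V$ is $L$-Lipschitz, they obtain $\nu=4\sqrt n\,L$. If $V$ has dependency radius $R$ on a two-dimensional grid, this falls to $4(2R+1)L$, and they predict the order $R^{D/2}L$ on a $D$-dimensional grid. The same $\nu$ governs the linear rate under the Polyak--\L{}ojasiewicz (P\L{}) inequality \cite{ERRS}. Their first open question is whether the scheme can be improved by better time step adaptivity or by a stochastic ordering. We determine how much these, or any other changes, can reduce $\nu$ when $R$ is large.

Lower bounds for particular coordinate methods are known. Sun and Ye \cite{SY} show that cyclic coordinate descent can be much slower than its randomized version \cite{Nes} on convex quadratics, and ask whether there is such a gap for all deterministic methods. Two symmetrized orderings are treated in \cite{XXS}. For methods that evaluate full gradients, the $1/k$ rate is optimal by \cite{CDHS}, and the P\L{} rate by \cite{YFL}. The former result has recently been extended to fixed dimension \cite{d7,fixed}. These bounds measure smoothness by the spectral norm of the Hessian. The constant $L$ above bounds only its rows, and the factor $R^{D/2}$ comes from the difference between the two.

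Closest to our work are two recent papers on methods that use function values. Let $T$ be the number of steps in the usual guarantee for gradient descent on $\R^d$. Xia and Yuan \cite{XY} show that randomized methods need $\Omega(dT)$ values when $d\gtrsim T\log T$. Peng, Tang and Jia \cite{PTJ} prove such a bound for deterministic methods and $T\le d/\log(ed)$, also when projections of the gradient are available, and they separate deterministic from randomized methods under a bound on the trace of the curvature. Our problem differs in the smoothness condition and in the length of the run. When $R$ is fixed, the number of sweeps soon exceeds the number of unknowns that interact, and the queries then span the whole local space.

Let $m=(R+1)^D$ be large and $m^{2/3}\le k\le2^{c\sqrt m}$. We will prove that every deterministic method that works from the differences in \eqref{eq:step} has $\nu\gtrsim R^{D/2}L$, with no logarithmic loss. This is our main result. Randomized methods attain $\nu=2L$, and the same construction shows that this order is optimal for them. That second bound is what one would expect from tiling the grid with the functions of \cite{d7}, and we include it because it needs little extra work.

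Several ingredients are borrowed. Chains of hidden directions, with a quadratic term to control distant queries, come from \cite{CDHS}. Choosing the next direction after a batch of queries is used in \cite{WS,Wu}, and bounding a randomized method by counting linear measurements is used in \cite{XY}. We apply \v{S}id\'ak's inequality as is done in discrepancy theory \cite{Glu,Gia}. What we add is an arrangement of the chain in a binary tree. It keeps the rows of the Hessian of size $m^{-1/2}$, and it lets each direction be chosen with regard to only a few of the earlier queries at full accuracy.

Section 2 defines the class of methods, recalls the upper bounds and states the lower bounds. Section 3 constructs the hard energy on one block of $m$ unknowns. Section 4 shows how its directions are hidden from a method and assembles the blocks on the grid. We end with some open questions.

\section{Coordinate methods}

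Let the unknowns be indexed by the grid $\prod_{j=1}^D\{1,\dots,n_j\}$ with $n=n_1\cdots n_D$ points. Throughout, $R\ge1$ is an integer, all $n_j\ge R+1$, and
\[
m=(R+1)^D .
\]
Following \cite{RLS}, $V$ has \emph{dependency radius} $R$ if $V(\bu+t\be_i)-V(\bu)$ depends only on $t$ and on the $u_l$ with $\|l-i\|_\infty\le R$. We write $\|\cdot\|$ for the Euclidean norm and $V^*=\min V$.

\begin{assumption}\label{ass}
The energy $V:\R^n\to\R$ is $\mathcal C^1$ and coercive, has dependency radius $R$, and satisfies
$|\partial_iV(\bu)-\partial_iV(\mathbf v)|\le L\|\bu-\mathbf v\|$ for all $i,\bu,\mathbf v$.
\end{assumption}

Our $L$ is the constant $L_{\max}$ of \cite{RLS}. We call $V$ a P\L{}-function with parameter $\sigma$ if $\frac12\|\nabla V\|^2\ge\sigma(V-V^*)$ everywhere.

\subsection{The algorithms}

\begin{definition}\label{def:method}
A query is a pair $(\bu,i)$, and its answer is the whole function $t\mapsto V(\bu+t\be_i)-V(\bu)$. A coordinate method starts from $\bu^0=0$ and works in sweeps. In sweep $j$ it makes $n$ queries and then names an iterate $\bu^j\in\R^n$. In a deterministic method, the queries and iterates are arbitrary functions of the earlier answers. In a randomized method, they are measurable functions of the earlier answers and of a random seed.
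\end{definition}

One query suffices to solve \eqref{eq:step}, to minimize along a coordinate, or to find a partial derivative. One sweep suffices to find $\nabla V(\bu)$ or $V(\bu)-V(0)$. The definition therefore covers the algorithms DG, DG-ADAPT and DG-PARALLEL of \cite{RLS} with any rule for orderings and time steps, as well as gradient descent, Heavy-ball and quasi-Newton methods. A method may know $R$, $L$, $\sigma$, the energy gap and the number of sweeps in advance.

\subsection{Convergence}

When $\partial_iV(\bu)\ne0$, equation \eqref{eq:step} has a nonzero solution because $V$ is bounded below. Otherwise we take $\beta=0$. The next theorem is essentially contained in \cite{RLS,ERRS}. We repeat the short argument to cover all $D$.

\begin{theorem}\label{thm:upper}
If Assumption~\ref{ass} holds, the cyclic Itoh--Abe scheme with $\tau=(2R+1)^{-D/2}/L$ satisfies \eqref{eq:rate} with $\nu=4(2R+1)^{D/2}L$. A randomized Itoh--Abe scheme satisfies \eqref{eq:rate} in expectation with $\nu=2L$.
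\end{theorem}

\begin{proof}
Let $\beta_i$ be the steps of sweep $j$, so that $V(\bu^{j-1})-V(\bu^j)=\sum_i\beta_i^2/\tau$. By the mean value theorem, $\partial_iV=-\beta_i/\tau$ somewhere on the segment of step $i$. Hence
\[
|\partial_iV(\bu^j)|\le\frac{|\beta_i|}{\tau}+L\Big(\sum_{\|l-i\|_\infty\le R}\beta_l^2\Big)^{1/2}.
\]
Squaring and summing over $i$ gives $\|\nabla V(\bu^j)\|^2\le\nu\,(V(\bu^{j-1})-V(\bu^j))$, and we sum over $j$.

For the second claim, take $\tau=2/L$ and independent uniform indices. A step from $\bu$ satisfies $|\partial_iV(\bu)|\le|\beta|/\tau+L|\beta|/2=L|\beta|$ and lowers $V$ by $L\beta^2/2$. Its expected decrease is thus at least $\|\nabla V(\bu)\|^2/(2nL)$. Let $\bu^j$ be the starting point of a uniformly chosen step of sweep $j$, and sum over all steps.
\end{proof}

\subsection{Lower bounds}

In the next two theorems, $c\in(0,1)$ and $m_*$ are constants that depend only on $D$. The numbers $L,E>0$ are arbitrary, and $k$ is an integer with
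\begin{equation}\label{eq:range}
m\ge m_*,\qquad m^{2/3}\le k\le2^{c\sqrt m}.
\end{equation}

\begin{theorem}\label{thm:det}
Suppose \eqref{eq:range} holds. For every deterministic coordinate method there is an energy $V$ satisfying Assumption~\ref{ass}, with $V(0)-V^*=E$, which is a P\L{}-function with parameter $\sigma=c\sqrt m\,L/k$ and for which
\[
V(\bu^j)-V^*\ge cE,\qquad\|\nabla V(\bu^j)\|^2\ge2c^2\,\frac{(R+1)^{D/2}LE}{k},\qquad1\le j\le k .
\]
\end{theorem}

\begin{theorem}\label{thm:rand}
Suppose \eqref{eq:range} holds. For every randomized coordinate method there is an energy $V$ satisfying Assumption~\ref{ass}, with $V(0)-V^*=E$, which is a P\L{}-function with parameter $\sigma=cL/k$ and for which, with probability at least $9/10$,
\[
V(\bu^j)-V^*\ge cE,\qquad\|\nabla V(\bu^j)\|^2\ge2c^2\,\frac{LE}{k},\qquad1\le j\le k .
\]
\end{theorem}

\rmk In the range \eqref{eq:range}, the best possible $\nu$ in \eqref{eq:rate} is therefore $\Theta(R^{D/2}L)$ for deterministic methods and $\Theta(L)$ for randomized ones. Taking $D=1$ and $R=n-1$ removes the sparsity condition and shows that the factor $\sqrt n$ in \cite[Theorem 1]{RLS} is optimal as well. Furthermore, suppose that a deterministic method guarantees $V(\bu^k)-V^*\le e^{-2\sigma k/\nu}E$ for all P\L{}-functions satisfying Assumption~\ref{ass}, for some $k$ in this range. Then Theorem~\ref{thm:det} gives $\nu\ge2c\sqrt m\,L/\log(1/c)$.

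\section{The hard energy}

We construct a function $f$ on $\R^m$ which must be descended along about $2^H$ directions, one after another. These directions sit at the leaves of a binary tree. Each inner node carries a further direction, which switches from its left subtree to its right subtree. At height $h$ the switch has width $2^{7h/8}$. This is small compared with the energy $2^h$ of the subtree, so switching costs little energy. It is large compared with $2^{h/2}$, so switching adds little curvature.

In this section, $C$ and the constants in $\lesssim$ are absolute.

\subsection{Construction}

Fix integers $h_0\ge0$ and $H$ with $\max\{h_0,2\}\le H\le\sqrt m/8$, and put
\[
\gamma_h=2^{h/16},\quad w_h=\gamma_h^{14},\quad q=w_{h_0},\quad
r_h=10\max\{w_h,\gamma_h^4q\},\quad\theta_h=\tfrac1{20}\min\{1,\gamma_h^2/q\}.
\]
Later, $q$ will be of order $\sqrt m$ for deterministic methods and equal to $1$ for randomized ones. Note that
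\begin{equation}\label{eq:theta}
2\theta_hr_h\le w_h\ \text{ for all }h,\qquad2\theta_hr_h\le\gamma_h^6\ \text{ for }h\le h_0 .
\end{equation}
Split the coordinates into groups, $\R^m=X_{h_0}\oplus\dots\oplus X_H$, with
\[
\dim X_h=\lceil m/(8h^2)\rceil+\lceil\sqrt m\,\rceil\qquad(h_0<h\le H).
\]
This leaves $\dim X_{h_0}\ge m/2$. For $h<h_0$ put $X_h=X_{h_0}$. Let $x_h$ be the component of $x\in\R^m$ in $X_h$, and let $\rho_h=\|x_h\|$.

Take a complete binary tree with leaves at height $0$ and root at height $H$. Write $h(v)$ for the height of a node $v$, and $\mathcal T_v$ for its subtree, including $v$. Each node has a vector $a_v\in X_{h(v)}$, and we put $z_v=\ip{a_v}{x}$.

\begin{definition}
The family $(a_v)$ is admissible if $\|a_v\|=1$ and $\|a_v\|_\infty\le\gamma_{h(v)}^2/q$ for all $v$, and the vectors within each subtree of height $h_0$ are orthonormal.
\end{definition}

Let $\Lambda=10^4$, and fix three smooth monotone functions on $\R$ as follows.
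\begin{itemize}
\item $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$.
\item $\varphi$ equals a constant $M_0$ on $(-\infty,-11]$ and vanishes on $[5,\infty)$. Also $\varphi'\le-1$ on $[-10,4]$, $\varphi(1)\ge\Lambda$ and $\varphi(4)\le1$.
\item $g=0$ on $(-\infty,1]$, $g=10$ on $[11,\infty)$, and $g'\ge1$ on $[3,10]$.
\end{itemize}
Put $M_h=2M_{h-1}+(M_0+10)w_h$, so that $\Lambda2^h\le M_h\lesssim2^h$.

We define functions $G_v$ and $F_v$ from the leaves upward. For a leaf, $G_v=\varphi(z_v)$. For a node $v$ of height $h\ge1$ with left child $A$ and right child $B$, let $t=z_v/w_h$ and
\begin{equation}\label{eq:G}
\begin{split}
G_v={}&\psi(t-2)F_A+F_B+\psi(t-3)(M_{h-1}-F_B)\\
&+w_h\big[\varphi(t)+(1-\chi)\psi(t-1)(M_0-\varphi(t))\big]+w_h\,g(S_v/w_h).
\end{split}
\end{equation}
Here
\[
\chi=\psi\Big(\frac{F_A}{25\gamma_h^{15}}-1\Big),\qquad
S_v=\Big(\sum_{v'\in\mathcal T_v}(-z_{v'}-\gamma_h^6)_+^2\Big)^{1/2}\ \text{ if }h\le h_0,
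\]
and $S_v=0$ if $h>h_0$. For every node of height $h\ge0$, put
\begin{equation}\label{eq:F}
F_v=M_h-\psi(\rho_h/r_h-1)(M_h-G_v).
\end{equation}

The first line of \eqref{eq:G} turns $A$ off as $t$ goes from $2$ to $3$, and turns $B$ on as $t$ goes from $3$ to $4$. The bracket pushes $t$ upward, but for $t\le1$ it does so only when $F_A$ is nearly exhausted. The last term supplies a slope where the variables of the subtree are so negative that $\varphi$ is flat. The cut-off in \eqref{eq:F} prevents long query vectors from operating a switch by chance.

By induction, $0\le G_v\le F_v\le M_h$. Formula \eqref{eq:G} is non-decreasing in $F_A$, $F_B$ and $S_v$, and non-increasing in $t$. Regarding the $z_{v'}$ and $\rho_{h_0},\dots,\rho_H$ as independent variables, we therefore have
\begin{equation}\label{eq:mono}
\frac{\partial F_v}{\partial z_{v'}}\le0,\qquad\frac{\partial F_v}{\partial\rho_h}\ge0,
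\end{equation}
and every term in the chain rule for these derivatives has the same sign.

Finally, let $F$ be the function at the root, let $P=40\cdot2^H$, and define
\begin{equation}\label{eq:f}
K=\sum_{h=h_0}^H\frac{\rho_h^2}{16w_h},\qquad\Phi=F+K,\qquad f=\Theta(\Phi),\qquad
\Theta(s)=\int_0^s\min\Big\{1,\frac{(s'-P)_+}{P}\Big\}\,\mathrm ds'.
\end{equation}
These formulas make sense for any vectors $a_v\in X_{h(v)}$, including zero vectors.

\subsection{Smoothness}

\begin{lemma}\label{lem:smooth}
If the family is admissible and $\gamma_H^{12}\ge q$, then $f$ is $\mathcal C^1$ and each $\partial_if$ is Lipschitz with constant $C_0/q$, where $C_0$ is absolute.
\end{lemma}

\begin{proof}
Fix a node $v$ of height $h$ and drop the subscript from $\gamma,w,r,\rho$. Write $F_v=\Gamma(F_A,F_B,z_v,S_v,\rho)$, where $\Gamma$ is the smooth function given by \eqref{eq:G} and \eqref{eq:F}. For a leaf, only $z_v$ and $\rho$ occur. We use $M_h\lesssim\gamma^{16}$, $r\ge\gamma^{14}$ and $r\ge\gamma^4q$. Since $\Gamma_A=0$ for $t\ge3$ and $\Gamma_B=0$ for $t\le3$, the first derivatives satisfy
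\[
|\Gamma_A|+|\Gamma_B|\le1+C/\gamma,\qquad|\Gamma_z|\lesssim\gamma^2,\qquad|\Gamma_S|\lesssim1,\qquad|\Gamma_\rho|\lesssim\gamma^{16}/r .
\]
The second derivatives that do not vanish identically satisfy
\begin{gather*}
|\Gamma_{AA}|\lesssim\gamma^{-16},\qquad|\Gamma_{Az}|,|\Gamma_{Bz}|,|\Gamma_{SS}|\lesssim\gamma^{-14},\qquad|\Gamma_{zz}|\lesssim\gamma^{-12},\\
|\Gamma_{\rho A}|,|\Gamma_{\rho B}|,|\Gamma_{\rho S}|\lesssim1/r,\qquad|\Gamma_{\rho z}|,|\Gamma_{\rho\rho}|\lesssim\gamma^2/r .
\end{gather*}

Next we estimate the arguments of $\Gamma$. We have $\|\nabla z_v\|=1$ and $|\partial_iz_v|\le\gamma^2/q$. The function $\Gamma$ is independent of $\rho$ for $\rho\le r$, and for $\rho\ge r/2$ we have $\|\nabla\rho\|=1$ and $\|\nabla\partial_i\rho\|\le2/r$. Likewise, $\Gamma$ is independent of $S_v$ for $S_v\le w$. If $h\le h_0$, let $U$ be the matrix with columns $a_{v'}$, $v'\in\mathcal T_v$. There are fewer than $2\gamma^{16}$ columns, they are orthonormal, and each row has norm at most $\sqrt2\gamma^{10}/q$. The vector $y=((-z_{v'}-\gamma^6)_+)_{v'}$ is a $1$-Lipschitz function of $x$, and $\nabla S_v=-Uy/\|y\|$. So where $S_v\ge w/2$,
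\[
\|\nabla S_v\|=1,\qquad|\partial_iS_v|\lesssim\gamma^{10}/q,\qquad\|\nabla\partial_iS_v\|\lesssim\gamma^{-4}/q\quad\text{a.e.}
\]
In particular, $F_v$ is $\mathcal C^1$ with a locally Lipschitz gradient, and it suffices to bound second derivatives almost everywhere.

Let $\mathsf G_h$, $\mathsf P_h$ and $\mathsf H_h$ be the essential suprema of $\|\nabla F_v\|$, $|\partial_iF_v|$ and $\|\nabla\partial_iF_v\|$ over $x$, $i$ and nodes of height $h$. Set them to zero for $h=-1$. The chain rule gives
\[
\mathsf G_h\le(1+C/\gamma)\mathsf G_{h-1}+C\gamma^2,\qquad
\mathsf P_h\le(1+C/\gamma)\mathsf P_{h-1}+C\gamma^{12}/q .
\]
Since $\prod_h(1+C/\gamma_h)<\infty$, we get $\mathsf G_h\lesssim\gamma^2$ and $\mathsf P_h\lesssim\gamma^{12}/q$. With $\xi,\eta$ running over the five arguments of $\Gamma$,
\[
\nabla\partial_iF_v=\sum_\xi\Gamma_\xi\,\nabla\partial_i\xi+\sum_{\xi,\eta}\Gamma_{\xi\eta}\,\partial_i\xi\,\nabla\eta .
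\]
In the terms that involve $\rho$ we use $|\partial_i\xi|\le\|\nabla\xi\|$, and find that each is $\lesssim\gamma^2/r\le\gamma^{-2}/q$. The $AA$ term is $\lesssim\gamma^{-16}\gamma^{12}\gamma^2/q$. The $Az$ and $Bz$ terms are $\lesssim\gamma^{-14}(\gamma^{12}+\gamma^4)/q$. The $zz$ term is $\lesssim\gamma^{-10}/q$, and the $S$ and $SS$ terms are $\lesssim\gamma^{-4}/q$. Hence
\[
\mathsf H_h\le(1+C/\gamma)\mathsf H_{h-1}+C\gamma^{-2}/q,
\]
and so $\mathsf H_H\lesssim1/q$. Since $\|\nabla\partial_iK\|\le1/(8q)$, we also have $\|\nabla\partial_i\Phi\|\lesssim1/q$.

It remains to treat $\partial_if=\Theta'(\Phi)\partial_i\Phi$. The function $\Theta'$ takes values in $[0,1]$, is $1/P$-Lipschitz, and is constant on $[2P,\infty)$. Where $\Phi\le2P$, we have $\|\nabla K\|^2\le K/(4q)\lesssim P/q$ and $\|\nabla F\|^2\lesssim\gamma_H^4\le\gamma_H^{16}/q\le P/q$. The additional term in $\nabla\partial_if$ is therefore at most $\|\nabla\Phi\|^2/P\lesssim1/q$ in norm.
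\end{proof}

\subsection{The Polyak--\L{}ojasiewicz inequality}

\begin{lemma}\label{lem:grad}
If the family is admissible, then at every $x$
\begin{equation}\label{eq:far}
\|(\nabla\Phi)_h\|^2\ge\frac{\rho_h^2-36w_h^2}{64w_h^2}\qquad(h_0\le h\le H).
\end{equation}
Moreover, $\|\nabla\Phi\|\ge1/2$ wherever $\Phi>40w_H$.
\end{lemma}

\begin{proof}
Fix $x$. Starting at the root, move to the left child if $t<3$ and to the right child otherwise, until a leaf is reached. Call the nodes on this path \emph{active}. For $h>h_0$ let $I_h$ consist of the active node of height $h$, and let $I_{h_0}$ be the subtree of the active node of height $h_0$. The vectors $a_v$ with $v\in\bigcup_hI_h$ are orthonormal. By \eqref{eq:G}, if $\partial F/\partial z_v\ne0$, then either $v$ is active and $z_v<5w_{h(v)}$, or $v\in I_{h_0}$ and $z_v<0$. With \eqref{eq:mono} this gives
\begin{equation}\label{eq:gradh}
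(\nabla\Phi)_h=\sum_{v\in I_h}\frac{\partial F}{\partial z_v}\,a_v+\Big(\lambda_h+\frac1{8w_h}\Big)x_h,\qquad\lambda_h\ge0,
\end{equation}
where $\lambda_hx_h$ is the contribution of the cut-offs in \eqref{eq:F}.

Let $J$ be the set of active nodes in $I_h$ with $0<z_v<5w_{h(v)}$, and let $y=x_h-\sum_{v\in J}z_va_v$. Then $\ip{a_v}{y}\le0$ for every $v\in I_h$ with $\partial F/\partial z_v\ne0$, and
\[
\ip{x_h}{y}=\|y\|^2\ge\rho_h^2-25\sum_{j\le h}w_j^2\ge\rho_h^2-36w_h^2 .
\]
So $\ip{(\nabla\Phi)_h}{y}\ge\|y\|^2/(8w_h)$, which proves \eqref{eq:far}.

For the second claim we may assume, by \eqref{eq:far}, that $\rho_h\le10w_h$ for all $h\ge h_0$. Then $\rho_h\le r_h$ for every $h\ge0$, so $F_v=G_v$ for all $v$ and all $\lambda_h$ vanish. Put $Z_v=(\sum_{v'\in\mathcal T_v}(-z_{v'})_+^2)^{1/2}$. Call a node $v$ of height $h$
\begin{itemize}
\item \emph{finished} if $F_v\le25w_h$;
\item \emph{negative} if $h<h_0$ and $Z_v>10w_h$;
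\item \emph{steep} if $\sum_{v'\in W}(\partial F_v/\partial z_{v'})^2\ge1$ for a set $W$ which either consists of one node $v'$ with $z_{v'}\le4w_{h(v')}$, or consists of nodes with $z_{v'}<0$.
\end{itemize}
We show by induction on $h$ that every node has one of these properties. Let $v$ not be negative. If $h\le h_0$, then $Z_v\le10w_h$, by definition for $h<h_0$ and by Bessel's inequality for $h=h_0$. If $h>h_0$, then $|z_v|\le\rho_h\le10w_h$. In all cases $z_v\ge-10w_h$. A leaf is thus steep if $z_v\le4$ and finished otherwise.

Now let $h\ge1$. If a child of $v$ is negative, then $h\le h_0$ and $5w_h\le Z_v\le10w_h$. Since $|\mathcal T_v|<2\gamma_h^{16}$, we have $Z_v-\sqrt2w_h\le S_v\le Z_v$, so $g'(S_v/w_h)\ge1$. The $z$-gradient of $S_v$ is a unit vector supported on nodes with $z_{v'}<0$. There is no cancellation in \eqref{eq:mono}, so $v$ is steep. Otherwise, each child is finished or steep, and there are three cases.
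\begin{enumerate}
\item If $t\le2$ and $A$ is steep, then $\partial G_v/\partial F_A\ge1$, so $v$ is steep.
\item If $t\le2$ and $A$ is finished, then $\chi=1$. In this situation, and also when $2\le t\le4$, the bracket in \eqref{eq:G} has $t$-derivative $\varphi'(t)\le-1$. So $v$ is steep with $W=\{v\}$.
\item If $t>4$, then $G_v=F_B+w_h\varphi(t)+w_hg(S_v/w_h)$. If $B$ is steep, so is $v$. If $B$ is finished, then $F_v\le25w_{h-1}+11w_h\le25w_h$.
\end{enumerate}
This completes the induction.

We have $K\le\frac{100}{16}\sum_{h\le H}w_h\le14w_H$. If $\Phi>40w_H$, the root is therefore not finished. It is not negative because $H\ge h_0$, so it is steep. Remove from $W$ the nodes with $\partial F/\partial z_v=0$. The remaining vectors are orthonormal, and by \eqref{eq:gradh} they satisfy
\[
\ip{\nabla\Phi}{a_v}=\frac{\partial F}{\partial z_v}+\frac{z_v}{8w_{\max\{h(v),h_0\}}} .
\]
For a set $W$ of the first kind this is at most $-1/2$. For one of the second kind it is at most $\partial F/\partial z_v<0$ for each $v\in W$, and then $\|\nabla\Phi\|\ge1$.
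\end{proof}

\begin{lemma}\label{lem:PL}
If the family is admissible, then $f$ is coercive, $\min f=0$ and $f\lesssim2^H\|\nabla f\|^2$.
\end{lemma}

\begin{proof}
Coercivity follows from $\Phi\ge K$. At a minimizer of $\Phi$, Lemma~\ref{lem:grad} gives $\Phi\le40w_H\le P$, so $f=0$ there. Where $\Phi\le P$ there is nothing more to prove. Where $P<\Phi\le2P$, we have $\|\nabla f\|^2\ge\Theta'(\Phi)^2/4=f/(2P)$. Where $\Phi>2P$, we have $\nabla f=\nabla\Phi$, and \eqref{eq:far} gives
\[
f\le F+K\le M_H+5w_H+4w_H\|\nabla\Phi\|^2\lesssim2^H\|\nabla\Phi\|^2,
\]
because $\|\nabla\Phi\|^2\ge1/4$.
\end{proof}

\section{Effect of the dependency radius on the number of queries}

We first consider one block. A \emph{line query} to $f$ is a pair $x,y\in\R^m$, and its answer is the function $t\mapsto f(x+ty)$. We will group the queries into
\[
T=2^{H-2}\quad\text{rounds of}\quad Q=\lfloor m/10^4\rfloor\quad\text{queries},
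\]
and show that each round passes only one of $T$ selected leaves.

\subsection{What a query reveals}

Order the nodes so that each node comes after its left subtree and before its right subtree. For a leaf $\ell\in\mathcal T_p$, let $\rem(\ell,p)$ be the number of leaves $\ell'\ge\ell$ in $\mathcal T_p$. Call $\ell$ \emph{useful} if it is among the first $2^{H-1}$ leaves and
\begin{equation}\label{eq:useful}
\Lambda\rem(\ell,A)\ge50\gamma_h^{15}
\end{equation}
whenever $\ell\in\mathcal T_A$ for the left child $A$ of a node of height $h$. The number of leaves that violate \eqref{eq:useful} is at most
\[
\sum_{h=1}^H2^{H-h}\,\frac{50\gamma_h^{15}}{\Lambda}\le\frac{2^H}{200}\sum_{h\ge1}2^{-h/16}<2^{H-2}.
\]
We can therefore fix useful leaves $\ell_1<\dots<\ell_T$.

Say that a node $p$ \emph{reads} $v$ if $v=p$, or if $h(p)\le h_0$ and $v\in\mathcal T_p$. These are the nodes whose variables enter the formula for $G_p$ directly. Call $x$ \emph{quiet} for $\ell$ if
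\[
|\ip{a_v}{x}|\le\theta_{h(p)}\|x_{h(p)}\|\quad\text{whenever }\ell\in\mathcal T_p,\ p\text{ reads }v,\text{ and }v\ge\ell .
\]
Let $f^\ell$ be the function \eqref{eq:f} with $a_v$ replaced by $0$ for all $v>\ell$.

\begin{lemma}\label{lem:quiet}
If $\ell$ is useful and $x$ is quiet for $\ell$, then $f(x)=f^\ell(x)\ge2^H$.
\end{lemma}

\begin{proof}
We show, for the nodes $p$ from $\ell$ up to the root, that $F_p(x)$ is unchanged by the replacement and that $F_p(x)\ge\Lambda\rem(\ell,p)$. Let $h=h(p)$. If $\rho_h\ge2r_h$, then $F_p=M_h\ge\Lambda2^h$ for any family of vectors. Otherwise, by \eqref{eq:theta}, every $v\ge\ell$ read by $p$ has $|z_v|\le w_h$, and even $|z_v|\le\gamma_h^6$ if $h\le h_0$. By \eqref{eq:F}, it suffices to prove both claims for $G_p$.

If $p=\ell$, then $G_p=\varphi(z_\ell)\ge\varphi(1)\ge\Lambda$, and $a_\ell$ is not replaced. Now let $p$ have children $A$ and $B$. The replaced vectors contribute nothing to $S_p$, either before or after the replacement. If $\ell\in\mathcal T_A$, then $p>\ell$, so $t\le1$ both before and after. Also $\chi=0$, by \eqref{eq:useful} and the induction hypothesis. Thus
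\[
G_p=F_A+M_{h-1}+w_hM_0+w_hg(S_p/w_h),
\]
which is unchanged and at least $\Lambda\rem(\ell,A)+\Lambda2^{h-1}=\Lambda\rem(\ell,p)$. If $\ell\in\mathcal T_B$, then $p$ and all of $\mathcal T_A$ precede $\ell$. So $G_p$ is unchanged, and $G_p\ge F_B\ge\Lambda\rem(\ell,p)$.

At the root we obtain $F\ge\Lambda2^{H-1}$, and hence $f\ge F-2P\ge2^H$.
\end{proof}

For a line query $(x,y)$ and a height $h$, choose an orthonormal basis of $\operatorname{span}\{x_h,y_h\}$, and call its elements the \emph{test vectors} of the query in $X_h$. There are at most two. If $a\in X_h$ satisfies $|\ip ab|\le\theta_h/2$ for these vectors $b$, then $|\ip a{x'}|\le\theta_h\|x'_h\|$ for every point $x'$ on the line.

\subsection{Deterministic methods}

A vector $a_v$ may have to be nearly orthogonal to far more than $m$ test vectors. A random choice and a union bound would lose a factor $\sqrt{\log m}$. The following standard argument \cite{Glu,Gia} avoids this loss.

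\begin{lemma}\label{lem:sidak}
Let $Y\subset\R^m$ be a subspace of dimension $d\ge1$. Let finitely many vectors $b_i$ with $\|b_i\|\le1$ and numbers $s_i\ge2$ be given, with $\sum_ie^{-s_i^2/2}\le d/16$. Then there is a unit vector $a\in Y$ with $|\ip a{b_i}|\le2s_i/\sqrt d$ for all $i$.
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in $Y$. \v{S}id\'ak's inequality \cite{Sid} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the event that $|\ip\xi{b_i}|\le s_i$ for all $i$ has probability at least
\[
\prod_i\big(1-e^{-s_i^2/2}\big)\ge\exp\Big(-2\sum_ie^{-s_i^2/2}\Big)\ge e^{-d/8}.
\]
On the other hand, $\mathbb P(\|\xi\|^2\le d/4)\le e^{3d/8}\,\mathbb Ee^{-3\|\xi\|^2/2}=e^{3d/8}2^{-d}<e^{-d/8}$. Some $\xi$ in the first event thus has norm above $\sqrt d/2$, and we take $a=\xi/\|\xi\|$.
\end{proof}

In the next two lemmas, $c_1\in(0,1/8]$ is a sufficiently small absolute constant, and $m$ exceeds a sufficiently large absolute constant.

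\begin{lemma}\label{lem:det}
Let $h_0$ be the largest integer with $w_{h_0}\le c_1\sqrt m$, and let $\max\{h_0,2\}\le H\le c_1\sqrt m$. There is a strategy for answering up to $TQ$ line queries, one at a time, such that in the end some admissible family reproduces all the answers and has $f\ge2^H$ on all the queried lines.
\end{lemma}

\begin{proof}
By adding dummy queries, we may assume that there are exactly $TQ$. We choose the vectors in the order of the nodes. Round $s$ takes place when exactly those $a_v$ with $v<\ell_s$ have been chosen. Its queries are answered with the function \eqref{eq:f} in which all other vectors are zero. When the turn of a node $v$ of height $j$ comes, we choose a unit vector $a_v\in X_j$ with the following properties.
\begin{enumerate}
\item If $j\le h_0$, it is orthogonal to the vectors already chosen in its subtree of height $h_0$. If $v=\ell_s$, it is also orthogonal to the test vectors in $X_0$ of round $s$.
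\item $\|a_v\|_\infty\le\theta_j/2$.
\item For every $p$ that reads $v$ and every completed round $s$ with $\ell_s\in\mathcal T_p$, we have $|\ip{a_v}b|\le\theta_{h(p)}/2$ for the test vectors $b$ in $X_{h(p)}=X_j$ of that round.
\end{enumerate}

To see that this is possible, let $Y\subset X_j$ be the subspace defined by property 1, and let $d=\dim Y$. If $j\le h_0$, then $d\ge m/2-2^{h_0+1}-2Q\ge m/4$, since $2^{h_0}\le m^{4/7}$. In this case $v$ is read by one node of each height $h\in[j,h_0]$. If $j>h_0$, then $d=\dim X_j$, and only the height $h=j$ occurs. In both cases, each height $h$ that occurs satisfies
\begin{equation}\label{eq:d}
d\ge\max\Big\{\sqrt m,\ \frac m{8(h+1)^2}\Big\}.
\end{equation}
A node of height $h$ has $2^h$ leaves, so properties 2 and 3 impose at most $m+2^{h+1}Q\le2^{h+1}m$ inequalities at height $h$. Give these the threshold $4\sqrt{h+1}$ in Lemma~\ref{lem:sidak}. The hypothesis of that lemma holds because, summing over the heights that occur,
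\[
\sum_h2^{h+1}m\,e^{-8(h+1)}\le8d\sum_{h\ge0}(h+1)^2(2e^{-8})^{h+1}\le\frac d{16}.
\]
The lemma gives a unit vector in $Y$ whose inner products at height $h$ are at most $8\sqrt{(h+1)/d}$ in absolute value. By \eqref{eq:d},
\[
8\sqrt{\frac{h+1}d}\le\min\Big\{8\sqrt{\frac{H+1}{\sqrt m}},\ \frac{23(h+1)^{3/2}}{\sqrt m}\Big\}
\le\frac1{40}\min\Big\{1,\frac{2^{h/8}}{q}\Big\}=\frac{\theta_h}2 .
\]
The second inequality holds for small $c_1$, since $H,q\le c_1\sqrt m$ and $(h+1)^{3/2}2^{-h/8}$ is bounded.

The resulting family is admissible by properties 1 and 2. Every $a_v$ with $v\ge\ell_s$ is chosen after round $s$, so by property 3 the lines of that round consist of points that are quiet for $\ell_s$. By Lemma~\ref{lem:quiet}, $f=f^{\ell_s}\ge2^H$ on these lines. By property 1, $z_{\ell_s}=0$ on them, so $f^{\ell_s}$ agrees there with the function used for the answers.
\end{proof}

\subsection{Randomized methods}

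\begin{lemma}\label{lem:rand}
Let $h_0=0$ and $2\le H\le c_1\sqrt m$, and let the $a_v$ be independent and uniform on the unit spheres of the spaces $X_{h(v)}$. This family is admissible. For any deterministic algorithm that makes at most $TQ$ line queries, with probability at least $39/40$ we have $f\ge2^H$ on all the queried lines.
\end{lemma}

\begin{proof}
Here $q=1$, so admissibility is immediate. Moreover, $\theta_h=1/20$ and each node reads only itself. Consider an auxiliary run in which round $s$ is answered with $f^{\ell_s}$. Suppose that, for every $s$, the lines of round $s$ in this run are quiet for $\ell_s$. Then Lemma~\ref{lem:quiet} shows that the run coincides with the true one and that $f\ge2^H$ on its lines. We bound the probability that quietness fails in round $s$.

First let $p>\ell_s$ be an ancestor of $\ell_s$. The queries of round $s$ are independent of $a_p$. A uniform unit vector $a\in\R^d$ and a fixed unit vector $b$ satisfy $\mathbb P(|\ip ab|>\delta)\le2e^{-d\delta^2/2}$. Since $\dim X_{h(p)}\ge\sqrt m$, the probability that $|\ip{a_p}b|>1/40$ for some such $p$ and some test vector $b$ of the round is at most $4HQe^{-\sqrt m/3200}$.

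Next consider $a=a_{\ell_s}$, and condition on the $a_v$ with $v<\ell_s$. This fixes the earlier rounds. Each answer in round $s$ is determined by the inner products of $a$ with the test vectors of that query in $X_0$. Orthonormalize these test vectors as they appear, and pad the list to $b_1,\dots,b_{2Q}$. Then $b_{i+1}$ is determined by $\ip a{b_1},\dots,\ip a{b_i}$. Given these numbers, the component of $a$ orthogonal to $b_1,\dots,b_i$ is uniform on a sphere. By induction, $(\ip a{b_i})_{i\le2Q}$ has the law of the first $2Q$ coordinates of $a$. Its norm has mean at most $(2Q/\dim X_0)^{1/2}\le1/50$. A $1$-Lipschitz function on the unit sphere of $\R^d$ exceeds its mean by $\delta$ with probability at most $2e^{-c'd\delta^2}$, with $c'>0$ absolute \cite[Theorem 5.1.4]{Ver}. So this norm exceeds $1/20$ with probability at most $2e^{-c''m}$, with $c''>0$ absolute. If it does not, then $|\ip ax|\le\|x_0\|/20$ on all lines of the round.

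The total failure probability is at most $2^H(4HQe^{-\sqrt m/3200}+2e^{-c''m})$. This is below $1/40$ for small $c_1$ and large $m$.
\end{proof}

\subsection{Assembling the blocks}

\begin{proof}[Proof of Theorems~\ref{thm:det} and \ref{thm:rand}]
For Theorem~\ref{thm:det}, take $h_0$ as in Lemma~\ref{lem:det}, so that $c_1\sqrt m/2\le q\le c_1\sqrt m$. For Theorem~\ref{thm:rand}, take $h_0=0$, so that $q=1$. Let $H$ be the least integer with
\[
TQ=2^{H-2}Q\ge(2^{D+2}m+1)k .
\]
Then $k\le2^H\le C_Dk$, where $C_D$ depends only on $D$. By \eqref{eq:range}, $\gamma_H^{12}\ge k^{3/4}\ge\sqrt m\ge q$, and in particular $H\ge h_0$. Also $2\le H\le c_1\sqrt m$ if $c\le c_1/2$ and $m_*$ is large. So the lemmas above apply.

The grid contains $N\ge2^{-D}n/m$ disjoint cubes of side $R+1$, which we call blocks. Let $\bu_{(b)}\in\R^m$ be the part of $\bu$ in block $b$, and let $O$ be the set of indices outside all blocks. Put
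\[
V(\bu)=\alpha\sum_{b=1}^Nf_b(\mu\bu_{(b)})+\frac L2\sum_{i\in O}u_i^2,
\]
where each $f_b$ is the function \eqref{eq:f} for some admissible family. The value $f(0)$ does not depend on the family. It satisfies $2^H\le f(0)\le M_H$, because $0$ is quiet for every leaf. We can thus fix $\alpha,\mu>0$ in advance by
\[
\alpha Nf(0)=E,\qquad\alpha\mu^2C_0/q=L .
\]
Two indices in a block are at distance at most $R$. By Lemmas~\ref{lem:smooth} and \ref{lem:PL}, $V$ satisfies Assumption~\ref{ass}, with $V^*=0$ and $V(0)=E$. Each block term is a P\L{}-function with parameter at least $\alpha\mu^2/(C2^H)\ge qL/(CC_0C_Dk)$, and the quadratic term has parameter $L$. As the terms depend on disjoint variables, $V$ is a P\L{}-function with the stated $\sigma$ if $c$ is small.

A query $(\bu,i)$ with $i$ in block $b$ can be answered by one line query to $f_b$, and a query with $i\in O$ needs none. Whenever the method names an iterate $\bu^j$, we make one additional line query through $\mu\bu^j_{(b)}$ in every block and discard the answers. The method makes $kn$ queries in total, so at most $N/4$ blocks receive more than $4kn/N\le2^{D+2}mk$ of them. At least $3N/4$ blocks therefore receive at most $TQ$ line queries, including the additional ones.

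Against a deterministic method, run the strategy of Lemma~\ref{lem:det} separately in each block. Once a block has received $TQ$ line queries, fix its family and answer further queries truthfully. After sweep $k$, fix the remaining families. The resulting $V$ reproduces the whole run. At least $3N/4$ blocks satisfy
\begin{equation}\label{eq:good}
f_b(\mu\bu^j_{(b)})\ge2^H\qquad\text{for all }1\le j\le k .
\end{equation}

Against a randomized method, draw the families independently as in Lemma~\ref{lem:rand}. Given the seed and the families of the other blocks, the first $TQ$ line queries to block $b$ come from a deterministic algorithm. The conclusion of Lemma~\ref{lem:rand} thus fails for block $b$ with probability at most $1/40$. By Markov's inequality, with probability at least $9/10$ it fails for at most $N/4$ blocks, and then at least $N/2$ blocks satisfy \eqref{eq:good}. By averaging, there is a fixed choice of families for which this happens with probability at least $9/10$ over the seed.

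In both cases, \eqref{eq:good} gives
\[
V(\bu^j)-V^*\ge\frac{\alpha N2^H}2\ge\frac{2^H}{2M_H}\,E\ge cE\qquad(1\le j\le k).
\]
The gradient bounds now follow from the P\L{} inequality.
\end{proof}

\section{Conclusion}

We have shown that, for large $m=(R+1)^D$ and $m^{2/3}\le k\le2^{c\sqrt m}$ sweeps, the cyclic Itoh--Abe scheme with a fixed time step has the best worst-case rate of any deterministic coordinate method, up to a factor depending on $D$. In this range, deterministic rules for time steps, orderings or momentum can gain only such a factor, whereas random sampling of the unknowns gains a factor of order $R^{D/2}$ and no more. These statements concern the coordinatewise Lipschitz constant of \cite{RLS}. Our constants are far from optimized, and the theorems do not cover the small stencil of the elastica energy itself.

Two questions remain. The upper limit on $k$ arises because each level of the tree above $h_0$ has its own group of coordinates, and the fixed-dimension results \cite{d7,fixed} suggest that it might be removed. Also, our energies are not convex, so we have not determined the best dependence on $R$ in the convex estimate \cite[Theorem 2]{RLS}.

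\end{document}
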